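# Boosted Histogram Transforms in High Dimension: A Sharp Exponential Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much data the gradient boosting histogram transform (GBHT) density estimator needs as the dimension $d$ grows. For Gaussian location mixtures with an arbitrary mixing distribution on the ball of radius $\sqrt{\rho d}$, the likelihood maximizer has a sharp threshold at $n=((1+\rho)\pi e/6)^{d/2}$. Above it, both the maximizer and the greedy algorithm have vanishing total variation error. Below it, no mixture of $n$ parallelepipeds approximates the worst target. For the standard Gaussian the threshold is about $1.193^d$, whereas averaging the same random histograms requires at least $d^{d/4-o(d)}$ observations. We also find the exact exponent of the number of boosting rounds for the Gaussian, and show that random rotations save an exponential factor. Finally, a product density can be learned at exponential cost by GBHT with fixed widths if and only if its marginal has a Gaussian convolution factor.

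## 1 Introduction

A classical way to describe the curse of dimensionality is to ask how large a sample a density estimator needs to recover a standard Gaussian in $\mathbb R^d$ (Silverman, 1986). Convergence rates do not answer this question, because their constants depend on $d$.

Cui et al. (2021) proposed GBHT, which boosts randomly rotated, stretched and translated histograms under the negative log-likelihood. They show that it converges faster than its base learner on $C^{1,\alpha}$ once $d$ is large enough, and they run it on data with hundreds of features. Their theory, however, keeps $d$ fixed while $n\to\infty$. It also treats the exact risk minimizer rather than the algorithm, and bounds the approximation error through a plain average of histograms. It therefore leaves open whether boosting achieves anything that averaging does not.

This paper takes the limit $d\to\infty$ and asks: *how many observations and how many rounds does GBHT need, and how many would averaging need?* Our contributions are as follows.

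- We identify the exact exponential sample complexity of the GBHT likelihood maximizer on a nonparametric class of Gaussian mixtures. The upper bound also holds for the last iterate of the greedy algorithm, without early stopping.
- We prove that averaged histogram transforms need a superexponential sample. The advantage of boosting is thus a factor of at least $d^{d/4-o(d)}$.
- We obtain the exact exponent of the number of rounds for the Gaussian, as a function of the bin width. We also show that removing the rotations raises the number of cells needed from $1.193^d$ to at least $1.434^d$.
- We characterize the product densities that GBHT learns at exponential cost, and give their thresholds.

## 2 Related Works

**Density Estimation.** Histogram transforms are due to López-Rubio (2013), and Hang (2019) proved fixed-dimensional rates for their averages. Biroli and Mézard (2024) study kernel estimators with $n=e^{ad}$ and compute their Kullback–Leibler error per dimension. We require the total error to vanish. For Gaussian mixtures, Jia et al. (2023) characterize optimal rates and Ma et al. (2024) study approximation by finitely many Gaussians. Romanov et al. (2022) relate the learning of random spherical centers to channel capacity, and we use the same family of targets in a lower bound. None of these works concerns mixtures of histogram cells.

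**Boosting.** Greedy likelihood maximization over mixtures goes back to Li and Barron (1999) and Rosset and Segal (2003). The bounds of Li and Barron involve ratios of component densities, which are infinite for cells. Our one-step estimate follows the self-concordance analysis of the Frank–Wolfe method (Zhao and Freund, 2023), here with a randomly sampled dictionary as in Kerdreux et al. (2018).

**Randomized Quantization.** The closest work is that of Kobus et al. (2024). They simulate Gaussian noise by a rotated cube plus a perturbation, matching two moments of the squared norm, and Lemma 2 borrows this idea. Their bound of $0.255$ excess bits per dimension is the logarithm of our $1.193$. The corresponding $0.521$ bits for unrotated quantizers (Agustsson and Theis, 2020; Hegazy and Li, 2022) is the logarithm of our $1.434$. Those works simulate a known distribution and may place cells freely. Here the target is unknown, each round offers one random grid, and the lower bounds cover all parallelepipeds.

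## 3 Methodology

### 3.1 Notations

Limits are taken as $d\to\infty$, and $c,C>0$ denote constants independent of $d$. We write $\mu$ for Lebesgue measure and $u_A=\mathbf 1_A/\mu(A)$. For a density $g$, we write $g(A)=\int_Ag$, and $\mathrm{TV}(f,g)=\sup_A|f(A)-g(A)|$. The vector $U$ is uniform on $Q=[-\frac12,\frac12)^d$, and $N$ is standard Gaussian with density $\varphi$. A *box* is a parallelepiped $z+MQ$ with $M$ invertible. For $u>0$, let

$$I(u)=\sup_{\nu\ge0}\bigl\{-\nu u-\log\mathbb E e^{-\nu U_1^2}\bigr\}.$$

This function is continuous and nonincreasing, and it is positive exactly when $u<1/12$.

The class $\mathcal G_d$ consists of all densities $G*\varphi$, where $G$ is a probability measure. The subclass $\mathcal G_d(\rho)$ has $G$ supported on $\{|\theta|^2\le\rho d\}$, so that $\mathcal G_d(0)=\{\varphi\}$. Other Gaussian variances follow by rescaling.

### 3.2 Negative Log Likelihood Loss

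The sample $x_1,\dots,x_n$ is i.i.d. from a law $\mathrm P$ with density $f$, and $\mathrm P_n$ is its empirical measure. Under the negative log-likelihood, the excess risk of a density $g$ is $\mathrm P\log(f/g)$.

### 3.3 Histogram Transform (HT)

Let $H(x)=RSx+b$, where $R$ is Haar distributed on $SO(d)$, $b$ is uniform on $[0,1)^d$, and $S=\mathrm{diag}(1/h_1,\dots,1/h_d)$. These three are independent of each other and of the data. The widths $h_i$ may have any joint law on $[\underline h,\overline h]^d$.

The level sets of $\lfloor H\rfloor$ form a partition $\pi_H$ of $\mathbb R^d$ into boxes $z+S^{-1}R^\top Q$. Since our targets have unbounded support, we do not truncate these cells. Let $A_H(x)$ be the cell containing $x$, and let $\mathcal F_H$ be the set of densities constant on each cell. The HT estimator is

$$f_{\mathrm D,H}=\frac1n\sum_{i=1}^nu_{A_H(x_i)}.$$

### 3.4 Gradient Boosting Histogram Transform (GBHT)

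Draw i.i.d. transforms $H_0,\dots,H_T$, and let $E_T$ be the convex hull of $\bigcup_t\mathcal F_{H_t}$.

**Algorithm 1** (Cui et al., 2021). Let $F_0$ be uniform on the union of the occupied cells of $\pi_{H_0}$. For $t=1,\dots,T$:

1. Choose $A_t\in\pi_{H_t}$ maximizing $\mathrm P_n(u_A/F_{t-1})$.
2. Set $F_t=(1-\alpha_t)F_{t-1}+\alpha_tu_{A_t}$, where $\alpha_t\in[0,1]$ maximizes $\mathrm P_n\log F_t$.

The original first step maximizes a linear functional over $\mathcal F_{H_t}$. The maximum is attained at a single cell, and we break ties that way.

**Definition 1.** A *GBHT estimator* is any $\hat f\in E_T$ with $\mathrm P_n\log\hat f\ge\mathrm P_n\log F_T$.

This includes $F_T$ and every likelihood maximizer over $E_T$. The width penalty of Cui et al. is constant once the widths are fixed, so we omit it. The vectors $(F(x_i))_{i\le n}$, $F\in E_T$, form a polytope in $\mathbb R^n$. Hence some maximizer is a mixture of at most $n+1$ cells (cf. Lindsay, 1983).

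## 4 Theoretical Results

The upper bound uses a Rényi entropy condition.

**Assumption 1.** The density $f$ belongs to $\mathcal G_d$ and satisfies $\int f^{1-\lambda}\le e^{\lambda\eta d}$, for constants $\lambda\in(0,1)$ and $\eta$.

By Lemma 1, for every $\eta>\frac12\log(2\pi e(1+\rho))$ this holds on all of $\mathcal G_d(\rho)$ with a suitable $\lambda$.

### 4.1 Upper Bound for GBHT

**Theorem 1.** *Fix $0<\underline h\le\overline h<\sqrt{12}$ and*

$$a>\eta-\log\underline h,\qquad \tau>a+I\bigl(\overline h^{-2}-\tfrac1{12}\bigr).$$

*Let $n=\lceil e^{ad}\rceil$ and $T\ge e^{\tau d}$. Then $\mathrm{TV}(\hat f,f)\to0$ in probability, uniformly over all $f$ satisfying Assumption 1 and all GBHT estimators $\hat f$. If moreover $f\le e^{Cd}q$ for a density $q$, then the excess risk of $\tilde f=(1-\frac1d)\hat f+\frac1dq$ tends to $0$ in the same sense.*

Some correction such as $\tilde f$ is necessary for the second claim, because $F_T$ has bounded support. Neither error is divided by $d$.

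The bins in Theorem 1 do not shrink. In high dimension, a uniform point of a randomly rotated cube of side $h$ resembles Gaussian noise of variance $h^2/12$ about its center. Boosting compensates for this noise through its choice of centers, which is possible whenever $h^2/12<1$.

### 4.2 Lower Bound for Mixtures of Cells

Set $\beta(\rho)=\sqrt{(1+\rho)\pi e/6}$, and let $\gamma_E$ be Euler's constant.

**Theorem 2.** *(a) If $1\le\beta<\beta(\rho)$, there are $f_d\in\mathcal G_d(\rho)$ such that $\inf_F\mathrm{TV}(F,f_d)\to1$, the infimum being over all mixtures of at most $\beta^d$ uniform densities on boxes.*

*(b) For axis-parallel boxes and $f_d=\varphi$, the same holds whenever $1\le\beta<\sqrt{\pi e^{\gamma_E-1}}=1.434\ldots$*

The boxes may have arbitrary shapes and may be chosen with knowledge of $f_d$. Together, the two theorems locate the threshold.

**Corollary 1.** *If $\beta>\beta(\rho)$, there are $\underline h<\overline h$ and $\tau$ such that, for $n=\lceil\beta^d\rceil$ and $T\ge e^{\tau d}$, both conclusions of Theorem 1 hold uniformly on $\mathcal G_d(\rho)$, with $q$ the density of $\sqrt2N$. If $\beta<\beta(\rho)$ and $n\le\beta^d$, there are targets in $\mathcal G_d(\rho)$ for which, whatever the widths and $T$, some likelihood maximizer has total variation error tending to $1$.*

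The factor $\sqrt{1+\rho}$ is the exponential of the Gaussian channel capacity. The remaining factor $\sqrt{\pi e/6}=1.193\ldots$ is the price of using boxes. Theorem 2(b) shows that this price rises when the rotations are removed.

### 4.3 Lower Bound for Averaged HT Density Estimation

**Theorem 3.** *Let $f=\varphi$ and $n\le d^{(1/4-\varepsilon)d}$ for a fixed $\varepsilon>0$. Let $\bar f=\frac1T\sum_{t=1}^Tf_{\mathrm D,H_t}$, where $T$ and the law of the widths may depend arbitrarily on $d$ and $n$. Then $\mathbb E\,\mathrm{TV}(\bar f,\varphi)\to1$. The same holds for every kernel estimator whose kernel is a probability density chosen independently of the data.*

Averaging adds independent noise to the observations. Large noise moves them off the shell on which $\varphi$ concentrates, and small noise fails to cover that shell.

### 4.4 Number of Boosting Rounds

**Theorem 4.** *Let $f=\varphi$, let all widths equal a fixed $h<\sqrt{12}$, and put*

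$$\tau(h)=\tfrac12\log\frac{2\pi e}{h^2}+I\bigl(h^{-2}-\tfrac1{12}\bigr).$$

*(a) If $\tau>\tau(h)$ and $T\ge e^{\tau d}$, then $\mathrm{TV}(F_T,\varphi)\to0$ in probability for a suitable $n\le e^{\tau d}$.*

*(b) If $\tau<\tau(h)$ and $T\le e^{\tau d}$, then $\mathrm{TV}(F_T,\varphi)\to1$ in probability for every choice of $n$.*

The first term of $\tau(h)$ counts the cells needed. The second is the waiting time for a grid that contains a suitably centered cell, and it vanishes for $h\le\sqrt6$. Numerical evaluation gives the following trade-off, in which the number of rounds is smallest near $h=2.58$.

| Width $h$ | $\sqrt6$ | $2.58$ | $3$ | $\uparrow\sqrt{12}$ |
|---|---|---|---|---|
| Base for observations, $\sqrt{2\pi e}/h$ | 1.69 | 1.60 | 1.38 | 1.19 |
| Base for rounds, $e^{\tau(h)}$ | 1.69 | 1.64 | 2.01 | $\infty$ |

### 4.5 Product Densities

The Gaussian factor in Assumption 1 is not an artifact of the proof. For a density $p$ on $\mathbb R$, put $\mathrm{Ent}(p)=-\int p\log p$ and

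$$\sigma(p)=\sup\{\sigma\ge0:\ p=G*\mathcal N(0,\sigma^2)\text{ for some probability measure }G\}.$$

**Theorem 5.** *Fix $p$ and $\underline h\le\overline h$ with $\underline h>\sqrt{12}\,\sigma(p)$. If $\log T=o(d^2)$, then $\inf_{F\in E_T}\mathrm{TV}(F,p^{\otimes d})\to1$ in probability.*

**Corollary 2.** *Let $p$ have finite variance. GBHT with some fixed widths is consistent in total variation for $p^{\otimes d}$, with $n,T\le e^{Cd}$, if and only if $\sigma(p)>0$. In that case, among fixed equal widths and exponential $T$, the sample threshold in the sense of Corollary 1 has base*

$$\frac{e^{\mathrm{Ent}(p)}}{\sqrt{12}\,\sigma(p)}.$$

In particular, Types II–IV among the synthetic targets of Cui et al. (2021) have discontinuous marginals, and they cannot be learned in this regime. Their Type I is a Gaussian mixture and is covered by Theorem 1.

## 5 Conclusion

In high dimension, boosting reduces the sample needed by random histograms on Gaussian mixtures from superexponential to exponential size, with an explicit base. One point remains open. The sample lower bound in Corollary 1 concerns the worst likelihood maximizer, and for Algorithm 1 itself we have proved a sharp lower bound only on the number of rounds. We do not know whether the algorithm can succeed below the sample threshold when run for far more than $n$ rounds.

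# Appendix

Section A states the intermediate results, and Section B contains all proofs. Throughout, $d$ is sufficiently large and $\log_+=\max(\log,0)$.

## A Error Analysis

**Lemma 1.** *(i) If $\eta>\frac12\log(2\pi e(1+\rho))$, there is $\lambda$ for which Assumption 1 holds on $\mathcal G_d(\rho)$. On this class $f\le e^{Cd}q$, where $q$ is the density of $\sqrt2N$.*

*(ii) If $p\in\mathcal G_1$ has finite variance and $\eta>\mathrm{Ent}(p)$, then $p^{\otimes d}$ satisfies Assumption 1 for some $\lambda$.*

### A.1 Bounding the Approximation Error Term

**Lemma 2.** *Let $Z\in\mathbb R^d$ be independent of $R$, with $|Z|^2\le Cd$ and $(|Z|^2-wd)/\sqrt d\Rightarrow\mathcal N(0,\zeta)$, where $0<w<1$ and $\zeta\le2w^2$. There is $Y_0$, independent of $(R,Z)$, such that the density $g$ of $Y_0+R^\top Z$ satisfies $\int\varphi\log_+(\varphi/g)\to0$.*

The next proposition represents the target by histograms on random grids, with controlled weights.

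**Proposition 1.** *Let $\overline h<\sqrt{12}$ and $J>I(\overline h^{-2}-\frac1{12})$. There is a sequence $\epsilon_d\to0$ with the following property. For every $f\in\mathcal G_d$ there are $g_H\in\mathcal F_H$ and $W_H\in[0,e^{Jd}]$ such that, for every $S$,*

$$\mathbb E[W_H\mid S]=1,\qquad\mathrm P\log_+(f/g_S)\le\epsilon_d,\qquad\text{where }g_S:=\mathbb E[W_Hg_H\mid S].$$

### A.2 Bounding the Optimization Error Term

Write $m(x)=\min(1,\max(x,0))$ and $L=\log n+d\log(\overline h/\underline h)$.

**Proposition 2.** *In the setting of Proposition 1,*

$$\mathbb E\,m\bigl(\mathrm P_n\log(f/F_T)\bigr)\le\epsilon_d+4\sqrt{ne^{Jd}L/T}.$$

### A.3 Bounding the Sample Error Term

**Proposition 3.** *In the setting of Theorem 1, put $\varepsilon=(a-\eta+\log\underline h)/5$, $\delta=e^{-\varepsilon d}$, and*

$$\Gamma=\sup_{F\in E_T\cup\{0\}}(\mathrm P_n-\mathrm P)\log\Bigl(1+\frac F{\delta f}\Bigr).$$

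*Then $\mathbb E\Gamma\to0$, uniformly in $f$ and $T$.*

### A.4 Boxes and Balls

**Lemma 3.** *If $A$ is a box of volume $s^d$ and $B$ is a ball of radius $\sqrt{rd}$, then $u_A(B)\le e^{-dI(r/s^2)}$.*

## B Proofs

### B.1 Proofs Related to Section A

**Proof of Lemma 1.** Put $\lambda'=\lambda/(1-\lambda)$. For any positive density $q_1$, Hölder's inequality gives

$$\int f^{1-\lambda}\le(\mathrm Pq_1^{-\lambda'})^{1-\lambda}.\tag{1}$$

For (i), let $q_1$ be the density of $\sqrt{1+\rho}\,N$ and put $t=\lambda'/(2+2\rho)$. Since $\mathbb Ee^{t|\theta+N|^2}=(1-2t)^{-d/2}e^{t|\theta|^2/(1-2t)}$, we obtain

$$\frac1{\lambda d}\log\int f^{1-\lambda}\le\frac12\log(2\pi(1+\rho))+\frac1{\lambda'}\Bigl(\frac{t\rho}{1-2t}-\frac12\log(1-2t)\Bigr).$$

The last term tends to $\frac12$ as $\lambda\to0$. The domination follows from $\varphi(x-\theta)/q(x)\le2^{d/2}e^{|\theta|^2/2}$.

For (ii), apply (1) in dimension one with a Cauchy density $q_1$. This shows that $\int p^{1-\lambda}<\infty$ for small $\lambda$. As $p$ is bounded, $\lambda^{-1}\log\int p^{1-\lambda}\to\mathrm{Ent}(p)$. This quantity is additive over products. ∎

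**Proof of Lemma 2.** Put $v=1-w$ and define $\gamma>0$ by $\zeta+4vw+4v\gamma^2=2$. This is possible because $2=2v^2+4vw+2w^2$. Take $\omega$ uniform on the sphere and, independently, $\varrho\sim\mathcal N(\sqrt{vd},\gamma^2)$. Let $Y_0$ equal $\varrho\omega$ with probability $1-1/d$, and an independent standard Gaussian vector otherwise.

Both $g$ and $\varphi$ are radial. Hence $\varphi/g=p_d(y)/q_d(y)$, where $p_d$ and $q_d$ are the densities of $y=(|x|^2-d)/\sqrt d$ under $\varphi$ and $g$. By Stirling's formula, $p_d$ is uniformly bounded and converges pointwise to the $\mathcal N(0,2)$ density.

Put $V_1=\langle\omega,R^\top Z\rangle$ and $V_2=(|Z|^2-V_1^2-wd)/\sqrt d$. Given $Z$, the variable $V_1$ has the law of $|Z|\omega_1$. So $(V_1,V_2)\Rightarrow\mathcal N(0,w)\otimes\mathcal N(0,\zeta)$. This pair is independent of $\varrho$, and

$$|\varrho\omega+R^\top Z|^2=(\varrho+V_1)^2+wd+\sqrt d\,V_2.$$

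We change variables from $\varrho$ to $y$ on the branch $\varrho+V_1>0$. Let $\phi_\gamma$ be the $\mathcal N(0,\gamma^2)$ density and $\xi=\sqrt{v+(y-V_2)/\sqrt d}$. Then

$$q_d(y)\ge\Bigl(1-\frac1d\Bigr)\,\mathbb E\Bigl[\frac1{2\xi}\,\phi_\gamma\Bigl(\frac{y-V_2}{\xi+\sqrt v}-V_1\Bigr)\Bigr],\tag{2}$$

where the integrand is zero unless the radicand is positive. By Fatou's lemma for weak convergence, $\liminf q_d(y)$ is at least the centered normal density with variance $\zeta+4v(w+\gamma^2)=2$. Thus $p_d\log_+(p_d/q_d)\to0$ pointwise.

It remains to dominate this function. For $|y|\le v\sqrt d/2$, restricting (2) to $|V_1|,|V_2|\le1$ gives $q_d(y)\ge ce^{-Cy^2}$. For all $x$, Jensen's inequality and $\mathbb E R^\top Z=0$ give

$$g(x)\ge d^{-1}\mathbb E\varphi(x-R^\top Z)\ge e^{-Cd}\varphi(x).$$

Hence $\log_+(p_d/q_d)\le C(1+y^2)$ everywhere. The functions $(1+y^2)p_d$ converge pointwise, and they and their limit all have integral $3$. The generalized dominated convergence theorem finishes the proof. ∎

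**Proof of Proposition 1.** Put $s=1/\overline h$. Choose $0<u\le\frac1{12}$ with $u<s^2-\frac1{12}$ and $I(u)<J$. Choose $\nu\ge0$ so that the density $k(t)=e^{-\nu t^2}/\mathbb Ee^{-\nu U_1^2}$ on $[-\frac12,\frac12]$ has second moment $u$. This $\nu$ attains the supremum defining $I(u)$.

Let $\kappa$ be the density $k^{\otimes d}$ conditioned on $|z|^2\ge ud-d^{2/3}$. This event has probability tending to one, so

$$\kappa\le2\exp\bigl(dI(u)+\nu d^{2/3}\bigr)\le e^{Jd}.$$

Let $m_4$ be the fourth moment of $k$. Integrating $(tk)'$ and $(t^3k)'$ gives

$$2\nu(m_4-3u^2)=k(\tfrac12)\,(3u-\tfrac14)\le0.$$

So $m_4\le3u^2$ for $\nu>0$, and this is also true for $\nu=0$. Fourth cumulants add over independent sums. Therefore, for $O'\sim\kappa$ independent of $U$, the central limit theorem shows that $Z=(O'+U)/s$ satisfies the hypotheses of Lemma 2 with $w=(u+\frac1{12})/s^2<1$. Let $Y_0$ be given by that lemma, and let $\epsilon_d$ be the integral in its conclusion.

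Now fix $S$ and let $X\sim f$. Since $S^2-s^2\,\mathrm{Id}$ is positive semidefinite, $SX$ has the law of $\Theta+sN$ for some $\Theta$ independent of $N$. Take $\Theta$, $Y_0$ and $(R,b)$ independent, and put

$$Y=\Theta+sY_0,\qquad O=\lfloor RY+b\rfloor+\tfrac12\mathbf 1-(RY+b).$$

The offset $O$ is uniform on $Q$ and independent of $(R,Y)$. Moreover,

$$A_H(S^{-1}Y)=S^{-1}\bigl(Y+R^\top(O+Q)\bigr).$$

Integrating over $Y$ only, define

$$W_H=\mathbb E_Y\kappa(O),\qquad W_Hg_H=\mathbb E_Y\bigl[\kappa(O)\,u_{A_H(S^{-1}Y)}\bigr],$$

with $g_H$ arbitrary if $W_H=0$. Then $W_H\le e^{Jd}$ and $\mathbb E[W_H\mid S]=1$. The function $g_S$ is the density of $S^{-1}(\Theta+s(Y_0+R^\top Z))$, while $f$ is the density of $S^{-1}(\Theta+sN)$. Since $x\log_+x$ is convex, the data processing inequality gives $\mathrm P\log_+(f/g_S)\le\epsilon_d$. ∎

**Proof of Proposition 2.** Consider round $t$, and write $F=F_{t-1}$. Put

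$$r_i=\frac{u_{A_t}(x_i)}{F(x_i)},\qquad r^*=\max_ir_i,\qquad\Delta=\frac1n\sum_ir_i-1.$$

Let $D_t=\mathrm P_n\log(F_t/F)\ge0$ be the gain of the round. If $\Delta>0$, we try the step $\alpha=\Delta/(2r^*(1+\Delta))\le\frac12$. We have $\log(1+z)\ge z-z^2$ for $z\ge-\frac12$, and $\frac1n\sum(r_i-1)^2\le r^*(1+\Delta)$. Therefore

$$D_t\ge\frac{\Delta^2}{4r^*(1+\Delta)}.\tag{3}$$

Condition on the data, the earlier rounds and the current stretching $S=S_t$. The cell volume $V$ is then fixed, and there are two cases.

*Case 1: $\min_iF(x_i)\le1/(2nV)$.* In every grid, the cell containing the minimizing point shows that $\Delta\ge1$. Since $r^*\le n(1+\Delta)$, (3) gives $D_t\ge1/(16n)$.

*Case 2: $\min_iF(x_i)>1/(2nV)$.* Now $r^*\le2n$. Hence $D_t\ge\psi(\Delta)/(8n)$, where $\psi(x)=x_+^2/(1+x_+)$ is convex, nondecreasing and at least $m(x)^2/2$. By the choice of $A_t$, we have $1+\Delta\ge\mathrm P_n(g_H/F)$. Taking conditional expectations,

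$$\mathbb E[W_H\Delta]\ge\mathrm P_n(g_S/F)-1\ge\mathrm P_n\log(g_S/F).$$

Jensen's inequality gives $\mathbb E\psi(\Delta)\ge e^{-Jd}\,\mathbb E[W_H\psi(\Delta)]\ge e^{-Jd}\psi(\mathbb E[W_H\Delta])$.

Combining the cases and removing the conditioning,

$$\mathbb ED_t\ge\frac{\mathbb E\,m\bigl(\mathrm P_n\log(g_{S_t}/F_{t-1})\bigr)^2}{16ne^{Jd}}.\tag{4}$$

Since $F_0(x_i)\ge1/(n\overline h^d)$ and $F_T\le\underline h^{-d}$, we have $\sum_tD_t\le L$. The likelihood never decreases, so for every $t\le T$,

$$m\bigl(\mathrm P_n\log(f/F_T)\bigr)\le m\bigl(\mathrm P_n\log(g_{S_t}/F_{t-1})\bigr)+\mathrm P_n\log_+(f/g_{S_t}).$$

The last term has expectation at most $\epsilon_d$, because $S_t$ is independent of the data. Averaging over $t$ and applying Cauchy–Schwarz and (4) proves the claim. ∎

**Proof of Proposition 3.** Condition on the transforms. Put $Y=-\log f-\eta d$ and $\mathcal D=\{Y\le\varepsilon d\}$. Assumption 1 says that $\mathrm Pe^{\lambda Y}\le1$. Outside $\mathcal D$, the bound $F\le\underline h^{-d}$ gives $0\le\log(1+F/(\delta f))\le CY$. This region therefore contributes at most $C\,\mathrm P[Y;Y>\varepsilon d]\to0$ to $\mathbb E\Gamma$.

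For the region $\mathcal D$, we use three standard facts about Rademacher averages $\mathbb E\sup\frac1n\sum_i\xi_iv_i$, where the $\xi_i$ are independent signs (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2, 26.8 and 26.9).

- The expected one-sided uniform deviation of a class is at most twice its Rademacher average.
- The average over $\Pi$ vectors of norm at most $r$ is at most $r\sqrt{2\log\Pi}/n$.
- Composition with a $K$-Lipschitz function multiplies the average by at most $K$.

For each cell $A$, put $k_A=u_A\mathbf 1_{\mathcal D}/f$. Then $\mathrm Pk_A\le1$ and

$$0\le k_A\le\underline h^{-d}e^{(\eta+\varepsilon)d}\le ne^{-4\varepsilon d}.$$

Let $\mathfrak R$ be the expected Rademacher average of these functions together with $0$. Taking convex hulls does not change it, so $\mathcal D$ contributes at most $2\mathfrak R/\delta$.

A box is an intersection of $2d$ half-spaces. By Sauer's lemma, boxes cut out at most $\Pi=(n+1)^{2d(d+1)}$ subsets of the sample. Cells that cut out the same subset give nonnegative multiples of one vector $(k_A(x_i))_i$, and only the largest multiple matters. With $\vartheta=2e^{-4\varepsilon d}\log\Pi$, it follows that

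$$\mathfrak R\le\mathbb E\sqrt{\frac{2\log\Pi}n\sup_A\mathrm P_nk_A^2}\le\sqrt{\vartheta\,\mathbb E\sup_A\mathrm P_nk_A}\le\sqrt{\vartheta(1+2\mathfrak R)}.$$

Thus $\mathfrak R\le\sqrt\vartheta+2\vartheta$. Since $\log\Pi=O(d^3)$, we get $\mathfrak R/\delta=O(d^{3/2}e^{-\varepsilon d})\to0$. ∎

**Proof of Lemma 3.** Center $B$ at the origin. After an orthogonal change of coordinates, $A=z+MQ$ with $M$ lower triangular and positive on the diagonal. For $l>0$, the expectation $\mathbb Ee^{-\nu(t+lU_1)^2}$ is largest at $t=0$. Integrating out $U_d,\dots,U_1$ in turn gives

$$\mathbb Ee^{-\nu|z+MU|^2}\le\prod_i\mathbb Ee^{-\nu M_{ii}^2U_1^2}.$$

The function

$$t\mapsto\mathbb Ee^{-\nu e^{2t}U_1^2}=2e^{-t}\int_{-\infty}^{t-\log2}e^{y-\nu e^{2y}}\,dy$$

is log-concave, because the primitive of a log-concave function is log-concave. Since $\prod M_{ii}=s^d$, the product is at most $(\mathbb Ee^{-\nu s^2U_1^2})^d$. Markov's inequality, optimized over $\nu$, gives the result. ∎

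### B.2 Proofs Related to Section 4

**Proof of Theorem 1.** Choose $J$ with $I(\overline h^{-2}-\frac1{12})<J<\tau-a$. Let $\delta,\Gamma$ be as in Proposition 3. Put $z=\delta+\hat f/f$ and $\ell(z)=z-1-\log z\ge0$. Since $f>0$ everywhere, $\mathrm Pz=1+\delta$. Therefore

$$\mathrm P\ell(z)=\delta-\mathrm P\log z\le\delta+\Gamma-\mathrm P_n\log z\le\delta+\Gamma+\mathrm P_n\log(f/F_T).$$

The right side does not depend on $\hat f$, and it tends to zero in probability by Propositions 2 and 3. For $z\le1$ we have $(1-z)^2\le2\ell(z)$, so $\log_+(1/z)\le\ell(z)+\sqrt{2\ell(z)}$ for all $z$. Hence

$$\mathrm P\log_+(1/z)\to0\quad\text{in probability.}\tag{5}$$

The first claim follows from $\mathrm{TV}(\hat f,f)=\mathrm P(1-\hat f/f)_+\le\delta+\mathrm P\log_+(1/z)$.

For the second claim, distinguish two regions. Where $\hat f\ge\sqrt\delta f$, we have $\log(f/\tilde f)\le\log(1/z)+\sqrt\delta+2/d$. Elsewhere, $\log(1/z)\ge\varepsilon d/3$, while $\log(f/\tilde f)\le Cd$. Thus $\log(f/\tilde f)\le C\log_+(1/z)+o(1)$ everywhere, and (5) applies. ∎

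**Proof of Theorem 2.** (a) Suppose first that $\rho>0$. Choose $r>0$ with $e^{2r}<1+\rho$ and $\beta^2<e^{2r}\pi e/6$. Then choose $\delta>0$ so small that

$$e^{2r}<\frac{1+\rho-2\delta}{1+2\delta},\qquad12(1+3\delta)\beta^2<2\pi e^{1-\delta+2r}.\tag{6}$$

Draw $K=\lceil e^{rd}\rceil$ independent points $\theta_j$ uniformly from the sphere of radius $\sqrt{\rho d}$. Put $f_d=K^{-1}\sum_j\varphi(\cdot-\theta_j)$ and

$$B_j(\delta)=\{x:\ |x-\theta_j|^2\le(1+\delta)d,\ \ |x|^2\ge(1+\rho-\delta)d\}.$$

If $x\in B_j(2\delta)$, the angle between $x$ and $\theta_j$ is acute, with squared sine at most $(1+2\delta)/(1+\rho-2\delta)$. A spherical cap of angular radius $\alpha\le\pi/2$ has normalized measure at most $\sin^{d-1}\alpha$. By (6),

$$\sup_x\sum_j\Pr\bigl(x\in B_j(2\delta)\bigr)\le e^{-cd}.\tag{7}$$

Let $\Sigma_j$ consist of the points of $B_j(\delta)$ that satisfy $|x-\theta_j|^2\ge(1-\delta)d$ and lie in no other $B_k(\delta)$. Put

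$$\Sigma=\bigcup_j\Sigma_j,\qquad f^*=K^{-1}\sum_j\varphi(\cdot-\theta_j)\mathbf 1_{\Sigma_j}\le f_d.$$

The law of large numbers and (7) give $\mathbb E\int f^*\to1$. The $\Sigma_j$ are disjoint, so $f^*\le e^{-rd}(2\pi e^{1-\delta})^{-d/2}$.

Call a box *large* if its volume is at least $(12(1+3\delta))^{d/2}$. We claim that, with probability tending to one,

$$u_A(\Sigma)\le1/d\quad\text{for every large box }A.\tag{8}$$

The set $\Sigma$ lies in a centered ball of radius $C\sqrt d$. If an edge of $A$ is longer than $2Cd^{3/2}$, then (8) follows by integrating along that edge. If no edge is that long and the center has norm above $d^3$, then $A$ misses the ball.

Among the remaining large boxes, select $e^{O(d^2\log d)}$ such that every other one is within $1/d$ of a selected one, in its center and in each edge vector. Corresponding points of two such boxes are within distance $1$. The $1$-neighborhood of $B_j(\delta)$ lies in $B_j(2\delta)$. It therefore suffices to bound $\sum_jY_j$ for each selected box $A$, where $Y_j=u_A(B_j(2\delta))$.

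The $Y_j$ are independent. Lemma 3 gives $Y_j\le y:=e^{-c'd}$ for some $c'>0$, and (7) gives $\sum_j\mathbb EY_j\le e^{-cd}$. Using $e^x\le1+2x$ on $[0,1]$,

$$\Pr\Bigl(\sum_jY_j>1/d\Bigr)\le\exp\Bigl(-\frac{1/d-2e^{-cd}}y\Bigr).$$

This is doubly exponentially small, and a union bound proves (8).

Fix centers for which (8) holds and $\int f^*\to1$. Given a mixture $F$ of at most $\beta^d$ boxes, let $\Lambda$ be the union of those that are not large. Then $F(\Sigma\setminus\Lambda)\le1/d$. On the other hand, by (6),

$$f_d(\Sigma\setminus\Lambda)\ge\int f^*-\mu(\Lambda)\sup f^*\to1,$$

uniformly in $F$.

For $\rho=0$, take $r=0$, $K=1$ and $\theta_1=0$. Only the second inequality of (6) is needed, and (8) follows directly from Lemma 3.

(b) Put $\chi(t)=1+\log(2|t|)$. Its average over an interval of length $l$ is at least $\log l$, with equality for the centered interval. Its variance under the uniform law on any interval is bounded by an absolute constant. To see this, rescale the interval to $[t_0,1]$ with $|t_0|\le1$. Then either $t_0\ge\frac12$, so that $\chi$ is bounded, or the uniform density is at most $2$.

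Put $\chi_0=\mathbb E\chi(N_1)=1+(\log2-\gamma_E)/2$ and

$$\Sigma=\Bigl\{|x|^2\ge(1-\delta)d,\ \ \sum_i\chi(x_i)\le(\chi_0+\delta)d\Bigr\}.$$

Then $\varphi(\Sigma)\to1$, and $\varphi\le(2\pi e^{1-\delta})^{-d/2}$ on $\Sigma$. By Chebyshev's inequality, every axis-parallel box of volume at least $e^{(\chi_0+2\delta)d}$ has $u_A(\Sigma)=O(1/d)$. The other boxes of the mixture cover a part of $\Sigma$ whose $\varphi$-mass is at most $\beta^de^{(\chi_0+2\delta)d}(2\pi e^{1-\delta})^{-d/2}$. For small $\delta$ this tends to zero, because $\beta^2<\pi e^{\gamma_E-1}=2\pi e^{1-2\chi_0}$. ∎

**Proof of Corollary 1.** If $\beta>\beta(\rho)$, apply Lemma 1 and Theorem 1 with $a=\log\beta$, with $\eta$ close to $\frac12\log(2\pi e(1+\rho))$, and with $\underline h$ close to $\sqrt{12}$. If $\beta<\beta(\rho)$, apply Theorem 2(a), with a slightly larger base, to a maximizer having at most $n+1$ cells. ∎

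**Proof of Theorem 3.** A draw from $\bar f$ has the form $x_i+\Xi$, where $i$ is uniform and $\Xi=S^{-1}R^\top(O+U)$. Here $O$ is the offset from $H(x_i)$ to the center of its bin. It is uniform given $(x_i,R,S)$, so $\Xi$ is independent of $x_i$. A kernel estimator has the same structure.

Put $r^2=\sqrt d\log d$. Let $\Sigma$ be the ball $\{|x|^2\le d+r^2/2\}$ with all balls of radius $r$ around the observations removed. A ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$. Hence

$$\varphi(\Sigma)\ge1-8d/r^4-n(er^2/d)^{d/2}\to1.$$

If $x_i+\Xi\in\Sigma$, then $|\Xi|\ge r$ and $|x_i+\Xi|^2\le d+|\Xi|^2/2$. Given $\Xi$, the variable $|x_i+\Xi|^2$ has mean $d+|\Xi|^2$ and variance $2d+4|\Xi|^2$. Chebyshev's inequality gives $\mathbb E\bar f(\Sigma)\le8d/r^4+16/r^2\to0$. ∎

**Proof of Theorem 4.** Part (a) follows from Lemma 1 and Theorem 1, with $a$ slightly above $\frac12\log(2\pi e/h^2)$.

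For (b), put $w=h^2/12$ and $\Sigma=\{||x|^2-d|\le\delta d\}$. Call a cell *central* if its center $z$ satisfies $|z|^2\le(1-w+2\delta)d$. Under $u_A$, the variable $|x|^2$ has mean $|z|^2+wd$ and variance at most $C(|z|^2+d)$. So $u_A(\Sigma)=O(1/d)$, uniformly over noncentral cells.

In a cubic grid, the center nearest to the origin is that of the cell containing the origin. Its norm has the law of $h|U|$. By Chernoff's bound, a grid contains a central cell with probability at most $e^{-dI_\delta}$, where $I_\delta=I((1+2\delta)h^{-2}-\frac1{12})$. Let $\Lambda$ be the union of the central cells among $A_1,\dots,A_T$. Each round chooses one cell, so

$$\mathbb E\varphi(\Lambda\cap\Sigma)\le Te^{-dI_\delta}h^d(2\pi e^{1-\delta})^{-d/2}.$$

For small $\delta$, this tends to zero because $\tau<\tau(h)$.

It remains to handle $F_0$. In the rotated coordinates $y$ of the initial grid, each axis is divided into intervals of length $h$. On the interval of axis $i$ with center $z$, define $\chi_i(t)=\mathrm{sgn}(z)(z-t)$. Under any $u_A$ with $A\in\pi_{H_0}$, the variables $\chi_i(y_i)$ are independent, bounded and centered. Under $\varphi$ they are also independent. Every interval then contributes nonnegatively to the mean, and the interval with $z\in[h,2h)$ contributes at least a constant $c_h>0$.

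Consequently $\Sigma_0=\{\sum_i\chi_i(y_i)\ge c_hd/2\}$ satisfies $\varphi(\Sigma_0)\to1$ and $F_0(\Sigma_0)\to0$. The set $(\Sigma\cap\Sigma_0)\setminus\Lambda$ has $F_T$-mass tending to $0$, while its $\varphi$-mass tends to $1$ in probability. ∎

**Proof of Theorem 5.** The set $\mathcal C$ of laws $G*\mathcal N(0,\underline h^2/12)$ is convex. It is also weakly closed, because tightness of the convolutions implies tightness of the mixing measures. By hypothesis $p\notin\mathcal C$.

Bounded functions with three bounded derivatives induce the weak topology on probability measures. By the Hahn–Banach theorem, there are such a function $\chi$ and $\varepsilon>0$ with

$$\int\chi p+4\varepsilon\le\int\chi\,d\mathrm Q\qquad\text{for all }\mathrm Q\in\mathcal C.$$

Put $\Phi(x)=\frac1d\sum_i\chi(x_i)$ and $\Sigma=\{\Phi\le\int\chi p+\varepsilon\}$. Then $p^{\otimes d}(\Sigma)\to1$.

A uniform point $X$ of a cell has coordinates $X_i=z_i+h_i\sum_jR_{ji}U_j$. We replace the $U_j$ one at a time by Gaussians of variance $1/12$. Taylor's formula shows that $\mathbb E\chi(X_i)$ changes by at most $C\sum_j|R_{ji}|^3$. The resulting law $\mathcal N(z_i,h_i^2/12)$ belongs to $\mathcal C$. Hence, for every cell,

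$$\mathbb E\Phi(X)\ge\int\chi p+4\varepsilon-\frac Cd\Psi(R),\qquad\Psi(R):=\sum_{i,j}|R_{ij}|^3.$$

The Poincaré inequality on $Q$ gives $\mathrm{Var}\,\Phi(X)=O(1/d)$. Thus $u_A(\Sigma)=O(1/d)$ for all cells of any grid with $C\Psi(R)\le\varepsilon d$.

We have $\mathbb E\Psi(R)=O(\sqrt d)$. On the convex set of matrices of operator norm at most one, $\Psi$ is $3\sqrt d$-Lipschitz for the Frobenius norm. A $K$-Lipschitz function on $SO(d)$ exceeds its mean by $t$ with probability at most $e^{-(d-2)t^2/(24K^2)}$ (Meckes, 2019, Theorem 5.17). So $\Pr(C\Psi(R)>\varepsilon d)\le e^{-cd^2}$. A union bound over the $T+1$ grids shows that $\sup_{F\in E_T}F(\Sigma)=O(1/d)$ with probability tending to one. ∎

**Proof of Corollary 2.** If $\sigma(p)=0$, Theorem 5 excludes all fixed widths. Otherwise, rescale by any $\sigma<\sigma(p)$. Lemma 1(ii) and Theorem 1 then give consistency for equal widths $h<\sqrt{12}\,\sigma$ and every base $\beta>e^{\mathrm{Ent}(p)}/h$.

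Conversely, Theorem 5 excludes $h>\sqrt{12}\,\sigma(p)$. For the remaining widths and $n\le\beta^d$, some maximizer is supported on a set of volume at most $(\beta^d+1)h^d$. By the law of large numbers for $\sum_i\log p(X_i)$, such sets have vanishing $p^{\otimes d}$-mass whenever $\beta h<e^{\mathrm{Ent}(p)}$. ∎
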